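# One Fit Suffices for Testing Variable Importance in Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional permutation methods such as PermuCATE assess every candidate modifier of a treatment effect from one fitted model. We compare their power with that of all valid procedures. The setting is a randomized trial with a known covariate distribution and bounded outcomes whose noise dominates the effect modification. Take any $J$ level-$\alpha$ tests on $n$ observations, each testing whether an importance exceeds a threshold of at most $\psi$. We construct one fitted model with which PermuCATE rejects with high probability at every distribution where the corresponding test has power $1/2$. It uses

$$O\Big(n+\frac{n^2\psi+n\log J}{\log(1/\alpha)}\Big)$$

observations, and each term is necessary. No smoothness, sparsity or dimension enters the bound. Detecting effect modifiers at Bonferroni levels therefore costs a constant factor, whereas matching an arbitrary confidence bound can square the sample size. On average over any prior, an averaged posterior mean achieves the bound for all tests, without the term in $J$. Without the noise condition, even detection can require $n^{2-o(1)}$ observations.

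## 1. Introduction

A trial that records many baseline measurements raises the question of which ones change the benefit of treatment. These predictive variables must be told apart from prognostic variables, which shift the outcome in both arms. Trials are small, so statistical power largely decides which method is useful.

Paillard et al. (2025) proposed PermuCATE for this task. It fits one model of the Conditional Average Treatment Effect (CATE) and records how the held-out risk changes when a variable is redrawn from its conditional distribution. They found it more powerful than Leave-One-Covariate-Out (LOCO), which refits the model for every variable.

That comparison leaves a more basic question open. PermuCATE compresses the training data into one function, uses this function for every variable, and reads the held-out data through an average. A general procedure may refit at will, use high-order U-statistics, or exploit prognostic effects and the shape of the noise. How much can it gain?

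**Contributions.** We answer this question up to constants.

- We show that one fitted model matches any collection of valid tests, distribution by distribution, while predicting about as well as any given CATE learner (Theorem 3.4).
- We show that an averaged posterior mean has the same property on average over its prior. It is built without reference to any test, variable or level (Theorem 3.6).
- We prove matching lower bounds. They identify the price of not refitting and the price of measuring importance rather than detecting it (Theorem 4.1).
- We show that the constant-factor guarantee fails by a polynomial factor when the outcome has no noise floor (Theorem 4.2).

The appendix contains the proofs.

## 2. Related Work and Setting

### 2.1. Related Work

LOCO inference was developed by Williamson et al. (2023) and adapted to the CATE by Hines et al. (2022). Conditional permutation importance was studied by Chamma et al. (2023). Reyero Lobo et al. (2025) proved its double robustness, and the efficiency of a variant when the nuisances converge faster than $n^{-1/4}$. In the model-X framework (Candès et al., 2018), one fitted model also underlies the holdout randomization test (Tansey et al., 2022) and the floodgate confidence bound (Zhang & Janson, 2020). Zheng & Zhang (2026) use one CATE fit to assist randomization tests.

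The optimality results we know of for held-out methods concern particular alternatives. Lundborg et al. (2024) attain minimax rates over smoothness classes. Kim & Ramdas (2024) and Gerber et al. (2023) do so for several goodness-of-fit and two-sample problems. Katsevich & Ramdas (2022) identify the best model-X test against a point alternative, and ask how the quality of a learner determines power.

The closest general results come from learning theory. Vadhan (2017) and Kothari & Livni (2018) turn a test against pure label noise into a learner, by a hybrid argument followed by boosting. The latter reduction converts $n$ samples into $O(n^3)$ at fixed accuracy. Kong & Valiant (2018) showed that explained variance can be estimated from about the square root of the sample size needed for learning.

We follow the outline of Kothari and Livni, but their hybrid argument does not apply here. It requires simulating the null, and redrawing a covariate destroys its prognostic effect along with its predictive effect. We simulate the relevant null with signed weights instead. Other borrowed tools are credited where they are used.

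### 2.2. Problem setting

We observe independent copies of $O=(X,A,Y)$, with $X\in\mathbb R^d$, $A\in\{0,1\}$ and $|Y|\le1$. The *design* is known. It consists of the law $P_X$ and the propensity $\pi(x)\in[1/B,1-1/B]$. Let $\mathcal M$ be the set of all laws with this design. Put $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$ and $\tau=\mu_1-\mu_0$. The pseudo-outcome

$$W=\frac{Y(A-\pi(X))}{\pi(X)(1-\pi(X))}$$

satisfies $|W|\le B$ and $\mathbb E[W\mid X]=\tau(X)$.

**Total Sobol index:** Unmarked norms and inner products are those of $L^2(P_X)$. For a variable or group $S$, let $\Pi_Sf=f-\mathbb E[f(X)\mid X^{-S}]$. This is an orthogonal projection. The importance of $S$ is

$$\Psi_S=\mathbb E\big[\mathrm{Var}(\tau(X)\mid X^{-S})\big]=\|\Pi_S\tau\|^2 .$$

The hypothesis $\Psi_S=0$ allows $X^S$ to affect the baseline response and the noise in any way.

**PermuCATE:** A learner maps $N$ training observations to a function $f$ with $|f|\le B$. For each of $m$ held-out observations, form $\tilde X_i$ by redrawing $X_i^S$ given $X_i^{-S}$. The estimate of Paillard et al., with an exact sampler, is

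$$\widehat\Psi_S=\frac1{2m}\sum_{i=1}^m\Big[(W_i-f(\tilde X_i))^2-(W_i-f(X_i))^2\Big].$$

Define $\theta=\langle\tau,\Pi_Sf\rangle$, the computable norm $\sigma=\|\Pi_Sf\|$, and the *gain*

$$\Gamma_S(f)=2\theta-\sigma^2=\Psi_S-\|\Pi_S(\tau-f)\|^2 .$$

Throughout, $0<\alpha\le1/15$ and $\ell=\log(1+1/\alpha)\ge\log16$. We use the lower confidence bound

$$\widehat L_S=\sigma^{-2}\Big(\widehat\Psi_S-4B\sigma\sqrt{\ell/m}-3B^2\ell/m\Big)_+^2,$$

with $\widehat L_S=0$ if $\sigma=0$. PermuCATE rejects $\Psi_S\le\psi$ when $\widehat L_S>\psi$.

**Competing tests:** A level-$\alpha$ test of $\Psi_S\le\psi$ is any measurable $[0,1]$-valued function $\varphi$ of $n$ observations such that $\mathbb E_P\varphi\le\alpha$ for all $P\in\mathcal M$ with $\Psi_S\le\psi$.

## 3. A universal learner for PermuCATE

We first record a finite-sample form of the floodgate argument of Zhang & Janson (2020).

**Proposition 3.1.** *Let $P\in\mathcal M$, $\psi\ge0$, $\eta>0$ and $\varepsilon\in(0,1)$. Conditionally on $f$:*

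1. *$\mathbb P(\widehat L_S>\Psi_S)\le\alpha$.*
2. *If $\Gamma_S(f)\ge(\sqrt\psi+\eta)^2$ and $m\ge256B^2\max\{\ell,\log(1/\varepsilon)\}/\eta^2$, then $\mathbb P(\widehat L_S>\psi)\ge1-\varepsilon$.*
3. *If $\theta\le\sigma(\sqrt\psi+B\sqrt{\ell/m})$, then $\mathbb P(\widehat L_S>\psi)\le1/4$.*

See Appendix A.2. Validity thus holds for every learner. The next condition is used only for power.

**Assumption 3.2 (noise floor).** Fix a law $\lambda$ on $[-1,1]$ with mean zero and variance $v>0$, and constants $b,p>0$ with $b/v+2p\le1$. The pair $(P,S)$ is *regular* if, almost surely,

$$|\Pi_S\tau|\le b\qquad\text{and}\qquad P(Y\in\cdot\mid X,A)\ge(b/v+2p)\,\lambda .$$

**Remark 3.3.** For a binary response coded as $\pm1$, take $\lambda$ uniform, $b=0.3$ and $p=0.05$. The assumption then holds when response probabilities lie in $[0.2,0.8]$ and $X^S$ moves the risk difference by at most 15 percentage points around its conditional mean. The response functions are otherwise arbitrary.

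In this section, $C$ denotes constants depending only on $(B,p,v,\varepsilon)$.

**Theorem 3.4.** *For $j=1,\dots,J$, let $\varphi_j$ be a level-$\alpha$ test of $\Psi_{S_j}\le\psi_j$ on $n$ observations. Let $\psi=\max_j\psi_j$ and let $\hat\tau$ be any learner. Suppose that*

$$N\ge Cn\Big(1+\frac{n\psi+\log J}{\ell}\Big),\qquad m\ge Cn. \tag{1}$$

*Then there is one learner $f$ such that, for every $P\in\mathcal M$:*

1. *For each $j$ with $(P,S_j)$ regular and $\mathbb E_P\varphi_j\ge1/2$, we have $\mathbb P(\widehat L_{S_j}>\psi_j)\ge1-\varepsilon$.*
2. *With probability at least $1-\varepsilon$, $\|f-\tau\|^2\le\|\hat\tau-\tau\|^2+\ell/n$, where $\hat\tau$ is fitted on the first half of the training set.*

The learner is Algorithm 1, and the proof occupies Appendices A.3–A.6.

> **Algorithm 1. One model for $J$ hypotheses**
>
> 1. On the first half of the training set, fit $g_0=\hat\tau$. On the same half, convert each test $\varphi_j$ into a function $g_j$ by Lemma A.2.
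> 2. Set $\Pi_0=\mathrm{Id}$, $\Pi_j=\Pi_{S_j}$ and $K_0=\dots=K_J=1$.
> 3. For each observation $t$ of the second half, choose
> $$f_t\in\arg\min_{|f|\le B}\sum_{j=0}^JK_j\|\Pi_j(g_j-f)\|^2 .$$
> Then multiply each $K_j$ by $1+\Pi_j(g_j-f_t)(X_t)\,(W_t-f_t(X_t))/(16B^2)$.
> 4. Return the average of the $f_t$.

**Properties.** When $\psi_j=0$, the proof uses the level of $\varphi_j$ at a single law: $P$ with the effect modification by $S_j$ removed. The theorem therefore also covers LOCO, parametric tests and other conditionally valid procedures, whenever they hold their level at that law.

**Corollary 3.5.**

1. *(Selection.) Any $d$ tests of the hypotheses $\Psi_{\{j\}}=0$ at level $\alpha/d$ are matched, in the sense of Theorem 3.4, with $N+m\le Cn$. The family-wise error is at most $\alpha$.*
2. *(Confidence bounds.) Let $L_1,\dots,L_d$ be any $(1-\alpha)$ lower confidence bounds for the $d$ importances, based on $n$ observations and valid over $\mathcal M$. One learner with $N\le Cn(1+(n+\log d)/\ell)$ and $m\le Cn$ gives $\mathbb P(\widehat L_{\{j\}}\ge\mathrm{median}_P(L_j)-1/n)\ge1-\varepsilon$ at each regular $(P,\{j\})$.*
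3. *(Minimax rates.) Let $\mathcal F$ be any class of pairs $(\mu_0,\mu_1)$ closed under division by $8$. Suppose a level-$\alpha$ test of $\Psi_S=0$ has power at least $1/2$ at all $P\in\mathcal M$ with responses in $\mathcal F$ and $\Psi_S\ge r^2$. Then PermuCATE, with a suitable learner and $Cn$ randomly rounded observations, has power at least $1-\varepsilon$ at all such $P$ with $\Psi_S\ge64r^2$. No noise floor is required.*

Algorithm 1 is built from the tests it competes with. The next result removes that dependence.

**Theorem 3.6.** *Draw $P$ from any prior on $\mathcal M$. Let $N=2M$ and*

$$f=\frac1M\sum_{t=M}^{2M-1}\mathbb E[\tau\mid O_1,\dots,O_t].$$

*Take any $S,\psi,\alpha,n$ with $N\ge Cn(1+n\psi/\ell)$ and $m\ge Cn$, and any level-$\alpha$ test $\varphi$ of $\Psi_S\le\psi$ on $n$ observations. Under the joint law of $P$ and the data,*

$$\mathbb P\big((P,S)\text{ is regular},\ \ \mathbb E_P\varphi\ge\tfrac12,\ \ \widehat L_S\le\psi\big)\le\varepsilon .$$

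See Appendix A.6. This learner is a progressive mixture (Yang & Barron, 1999), designed only to predict. The same fitted function satisfies the guarantee for each of the $2^d$ groups.

## 4. Worst-case designs

**Each term is necessary.** Given competing tests $\varphi_j$, say that a learner *misses* $(P,j)$ if $\mathbb E_P\varphi_j\ge0.9$ but $\mathbb P(\widehat L_{S_j}>\psi_j)\le1/2$. In this section $\pi=1/2$, $B=2$, $\lambda$ is uniform on $\{\pm1\}$, and $b=p=1/4$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *If $C\ell/n\le\psi\le1/256$, there are a design and a level-$\alpha$ test of $\Psi_{\{1\}}\le\psi$ on $n$ observations for which every learner with $N\le cn^2\psi/\ell$ misses a regular pair, whatever the value of $m$.*
2. *If $n\ge512\ell$ and $J\ge1$, there are a design and level-$\alpha$ tests of $\Psi_{\{j\}}=0$, $j\le J$, on $n$ observations for which every learner with $N+m\le cn(1+\ell^{-1}\log J)$ misses a regular pair.*

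See Appendix A.7. For smaller $\psi$, the term $n^2\psi/\ell$ is $O(n)$. Hence (1) gives the worst-case order of the total sample size. A separate model for each hypothesis needs only $O(n)$ observations in part 2, by Theorem 3.4 with $J=1$. The factor $1+\ell^{-1}\log J$ is thus the worst-case price of not refitting.

**The noise floor cannot be dropped.** A subgroup whose outcome is always zero has no treatment effect. Such constraints can reveal effect modification long before any function correlated with it can be learned.

**Theorem 4.2.** *Fix $\gamma>0$ and $\alpha$. For all large $n$, there are a design and a level-$\alpha$ test of $\Psi_{\{1\}}=0$ on $n$ observations with the following property. Every learner with $N+m\le n^{2-\gamma}$ misses a law with $Y\in\{-1,0,1\}$ and $|\Pi_{\{1\}}\tau|\le1/16$.*

See Appendix A.8.

## 5. Discussion

Under a noise floor, detecting an effect modifier and learning a little about it have the same sample complexity. A test on $n$ observations yields a model with gain of order $\log(1/\alpha)/n$ (Lemma A.2), and such a model yields a test on $O(n)$ observations (Proposition 3.1). When PermuCATE falls behind a valid test by more than a constant factor in sample size, a better learner can close the gap.

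Measuring importance is different. A confidence bound built on a fitted model can require the square of the sample size of an unrestricted bound. Under the noise floor, it never requires more than that order.

**Limitations and future work.** The results concern sample size. Algorithm 1 does separate work for each test, and neither it nor the posterior mean is claimed to run in polynomial time. The constants are large and not optimized. The covariate law and propensity are assumed known, so estimated samplers and observational studies are not covered.

## Impact Statement

This work is theoretical. Its error guarantees depend on the assumed covariate distribution, which should be checked before any clinical use.

## A. Supplementary Materials

### A.1. Notations and standard facts

We write $\delta=\ell/n$, $Q(g)=\int g\,dQ$, and $\mathrm{kl}$ for the binary relative entropy. When a convex problem has several minimizers, we take the one of least norm.

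**(F1)** If independent variables have variances at most $v_0$ and lie within $b_0$ of their means, each one-sided deviation of an average of $m$ of them exceeds $\sqrt{2v_0t/m}+b_0t/(3m)$ with probability at most $e^{-t}$ (Bernstein's inequality; Boucheron et al., 2013).

**(F2)** Let $g(o_1,\dots,o_k)=\sum_{I\subset[k]}\zeta_{|I|}(o_I)$, where each $\zeta_r$ is symmetric and has $P$-mean zero in each argument. The U-statistic $U$ with kernel $g$ on $N_0\ge k$ observations from $P$ has mean $\zeta_0$ and

$$\mathbb EU^2=\sum_{r=0}^k\binom kr^2\binom{N_0}r^{-1}\|\zeta_r\|^2_{L^2(P^r)}$$

(Hoeffding, 1948).

**(F3)** For multinomial counts $N_z$ and nonnegative nondecreasing functions $g_z$, we have $\mathbb E\prod_z g_z(N_z)\le\prod_z\mathbb Eg_z(N_z)$ (Joag-Dev & Proschan, 1983).

### A.2. Proof of Proposition 3.1

The statistic $\widehat\Psi_S$ averages independent copies of

$$\Delta=(f(X)-f(\tilde X))\big(W-\tfrac12f(X)-\tfrac12f(\tilde X)\big).$$

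The vectors $X$ and $\tilde X$ have the same law, and $\mathbb E[f(\tilde X)\mid O]=\mathbb E[f(X)\mid X^{-S}]$. Hence $\mathbb E\Delta=\theta$. Also $|\Delta|\le2B|f(X)-f(\tilde X)|\le4B^2$, so $\mathbb E\Delta^2\le8B^2\sigma^2$. By (F1), each one-sided deviation of $\widehat\Psi_S$ exceeds

$$r(t)=4B\sigma\sqrt{t/m}+3B^2t/m$$

with probability at most $e^{-t}$. The case $\sigma=0$ is trivial. Otherwise $\widehat L_S>\psi$ is equivalent to $\widehat\Psi_S>\sigma\sqrt\psi+r(\ell)$.

Part 1 follows from $\theta\le\sigma\sqrt{\Psi_S}$. For part 2, the identity $\theta=(\Gamma_S(f)+\sigma^2)/2$ gives

$$\theta-\sigma\sqrt\psi\ge\eta\sqrt\psi+\tfrac12\big(\eta^2+(\sigma-\sqrt\psi)^2\big)\ge\max\{\eta\sigma,\eta^2/2\}.$$

With $t=\max\{\ell,\log(1/\varepsilon)\}$, we have $r(\ell)+r(t)<\eta\sigma/2+\eta^2/4$, which proves the claim. In part 3, rejection forces $\widehat\Psi_S-\theta>r(9\ell/16)$, and $e^{-9\ell/16}<1/4$. ∎

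### A.3. From a test to a gradient

Fix $S$ and write $\Pi=\Pi_S$, $h=\Pi\tau$ and $\mathcal B=\{u:\Pi u=u,\ |u|\le b\}$. Let $\rho\in\mathcal M$ be the law under which $Y\sim\lambda$ independently of $(X,A)$. Define a signed measure and an operator by

$$\kappa_w(do)=v^{-1}w(x)(a-\tfrac12)y\,\rho(do),\qquad Dg(x)=v^{-1}\mathbb E_\rho[(A-\tfrac12)Yg(O)\mid X=x].$$

Then $\kappa_w(g)=\langle w,Dg\rangle$, and $D$ annihilates functions that do not depend on $y$. Adding $\kappa_w$ to a law preserves the design and adds $w$ to the CATE.

For regular $(P,S)$ and $u\in\mathcal B$, we have $|\kappa_{h-u}|\le(b/v)\rho$. Therefore $P^u=P-\kappa_{h-u}$ belongs to $\mathcal M$, and its importance is $\|u\|^2$.

**Lemma A.1.** *There are $\Lambda,C_0\ge1$, depending only on $(B,p,v)$, with the following property. Given $\varphi$, $u\in\mathcal B$ and $N_0\ge18\Lambda^2n$, there is an $L^2(P_X)$-valued statistic $\hat g$ of $N_0$ observations such that*

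$$\mathbb E\langle\hat g,h-u\rangle\ge\frac\delta4,\qquad \mathrm{Var}\langle\hat g,h-u\rangle\le\frac{18\Lambda^2n}{N_0}\,\delta^2,\qquad \mathbb E\|\hat g\|^2\le C_0\delta$$

*for every regular $(P,S)$ with $\mathbb E_P\varphi\ge1/2$ and $\mathbb E_{P^u}\varphi\le\alpha$.*

*Proof.* Averaging over permutations, we may assume that $\varphi$ is symmetric.

**Step 1: move noise from the law into the test.** Put $w=h-u$. For $s\in[0,1]$, let

$$P_s=P-(1-s)\kappa_w,\qquad Q_s=\frac{P_s-p\rho}{1-p}.$$

Since $P_s\ge2p\rho$, we have $Q_s\in\mathcal M$ and $\rho\le Q_s/p$. Moreover,

$$P\le Q_s+(p+b/v)\rho\le Q_s+(1-p)\rho\le Q_s/p.$$

Let $R$ integrate a function over $y$ against $\lambda$, and set $T=(1-p)\mathrm{Id}+pR$. Then $Q_s(Tg)=P_s(g)$. Define

$$H=1+\alpha^{-1}T^{\otimes n}\varphi,\qquad F=\log H\in[0,\ell].$$

Concavity gives $\log(1+z/\alpha)\ge z\ell$ on $[0,1]$, so $Q_1^n(F)\ge\ell/2$. Jensen's inequality gives $Q_0^n(F)\le\log2\le\ell/4$. Thus

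$$Q_1^n(F)-Q_0^n(F)\ge\ell/4. \tag{2}$$

**Step 2: bound the gradient of $F$.** This step adapts the entropy argument of Impagliazzo et al. (2014). Fix $o=(o_1,\dots,o_n)$. Draw independent Bernoulli($p$) indicators $I_i$, and obtain $o'$ by redrawing $y_i$ from $\lambda$ whenever $I_i=1$.

Tilt the law of $(I,o')$ by the density $(1+\varphi(o')/\alpha)/H(o)$. This density is at most $e^\ell$, so the relative entropy is at most $\ell$. Let $R_i$ denote $R$ acting on argument $i$. Since $RT=R$, the tilted probability of $I_i=1$ is $q_i=pR_iH/H$. Superadditivity of relative entropy against a product law and Pinsker's inequality give

$$2\sum_i(q_i-p)^2\le\sum_i\mathrm{kl}(q_i,p)\le\ell.$$

By symmetry, $Q_s^n((q_1-p)^2)\le\delta/2$.

Put $t=H/R_1H=p/q_1$. Then $t\ge p$ and $R_1t=1$, so

$$R_1|\log t|\le\frac1pR_1|t-1|=\frac2pR_1(1-t)_+\le\frac2pR_1|t^{-1}-1|=\frac2{p^2}R_1|q_1-p|.$$

Let $F^x(o_2,\dots,o_n)$ be the result of applying $D$ to the first argument of $F$ and evaluating at $x$. The difference $F-\log t$ does not depend on $y_1$. Hence $|F^x|\le(vp^2)^{-1}\mathbb E_{o_1\sim\rho}[\,|q_1-p|\mid x_1=x]$. By Jensen's inequality and $\rho\le Q_s/p$,

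$$\int Q_s^{n-1}\big((F^x)^2\big)\,P_X(dx)\le\frac{\delta}{2v^2p^5}. \tag{3}$$

**Step 3: simulate $Q_s$ with signed weights.** Define

$$L_sg(O)=\frac{g(O)-p\rho(g)-(1-s)\big[W\,(\Pi Dg)(X)-\langle u,Dg\rangle\big]}{1-p}.$$

This bounded signed kernel does not depend on $P$. It satisfies $L_s1=1$ and $P(L_sg)=Q_s(g)$.

We have $P,\rho\le Q_s/p$, $|W|\le B$, $\|u\|\le1$ and $\|Dg\|\le\|g\|_{L^2(\rho)}/(2v)$. So $L_s$ and $\partial_sL_s$ map $L^2(Q_s)$ to $L^2(P)$ with norm at most some $\Lambda=\Lambda(B,p,v)\ge1$. The same bounds hold for the centered operator $\bar L_sg=L_sg-P(L_sg)$ and its derivative. Both $\bar L_s$ and $\partial_s\bar L_s$ annihilate constants.

Let $g$ be bounded and symmetric in $k\le n$ arguments. Let $g_{r,s}$ be $g$ integrated against $Q_s$ in all but $r$ arguments. Let $g^\circ_{r,s}$ be $g_{r,s}$ centered under $Q_s$ in each remaining argument. Orthogonality gives

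$$\sum_{r=0}^k\binom kr\|g^\circ_{r,s}\|^2_{L^2(Q_s^r)}=Q_s^k(g^2). \tag{4}$$

Expanding $L_s=Q_s(\cdot)+\bar L_s$ in each argument gives

$$L_s^{\otimes k}g=\sum_{I\subset[k]}\big(\bar L_s^{\otimes|I|}g_{|I|,s}\big)(o_I).$$

This has the form required in (F2). Under any tensor product of copies of $\bar L_s$ and $\partial_s\bar L_s$, we may replace $g_{r,s}$ by $g^\circ_{r,s}$.

Let $U_s[g]$ be the U-statistic with kernel $L_s^{\otimes k}g$ on the $N_0$ observations. Since $\binom kr/\binom{N_0}r\le(n/N_0)^r\le\Lambda^{-2r}$, (F2) and (4) give

$$\mathbb E\,U_s[g]=Q_s^k(g),\qquad \mathbb E\,U_s[g]^2\le Q_s^k(g^2). \tag{5}$$

**Step 4: the statistic.** Set

$$\hat g(x)=\frac1{1-p}\int_0^1U_s[F^x]\,ds.$$

By (3), (5) and $p\le1/2$, we have $\mathbb E\|\hat g\|^2\le C_0\delta$ with $C_0=2/(v^2p^5)$.

Let $\dot F$ be $F$ integrated in its first argument against $\partial_sQ_s=\kappa_w/(1-p)$. Then

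$$\langle\hat g,w\rangle=\int_0^1U_s[\dot F]\,ds,\qquad \partial_sF_{r,s}=(n-r)\dot F_{r,s}\quad(0\le r<n).$$

Thus $\langle\hat g,w\rangle$ is a U-statistic of order $n-1$ with components $\zeta_r=\int_0^1\bar L_s^{\otimes r}\dot F_{r,s}\,ds$. Its mean is $\zeta_0=(Q_1^n(F)-Q_0^n(F))/n$, which is at least $\delta/4$ by (2).

For $r\ge1$, integration by parts gives

$$(n-r)\zeta_r=\big[\bar L_s^{\otimes r}F_{r,s}\big]_{s=0}^{s=1}-\int_0^1\big(\partial_s\bar L_s^{\otimes r}\big)F_{r,s}\,ds.$$

By (4) and $|F|\le\ell$, the right side has $L^2(P^r)$ norm at most $(r+2)\Lambda^r\ell\binom nr^{-1/2}$. Now use $\binom{n-1}r/(n-r)=\binom nr/n$ and $r+2\le3^r$ in (F2):

$$\mathrm{Var}\langle\hat g,w\rangle\le\delta^2\sum_{r\ge1}\Big(\frac{9\Lambda^2n}{N_0}\Big)^r\le\frac{18\Lambda^2n}{N_0}\,\delta^2 .\qquad∎$$

### A.4. From gradients to a fitted model

**Lemma A.2.** *Let $\varphi$ be a level-$\alpha$ test of $\Psi_S\le\psi$ on $n$ observations, and put $c_0=\sqrt{\varepsilon/(512C_0)}$. There is a learner $g$ using at most $Cn(1+\psi/\delta)$ observations such that, whenever $(P,S)$ is regular and $\mathbb E_P\varphi\ge1/2$,*

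$$\mathbb P\Big(\Gamma_S(g)\ge\big(\sqrt\psi+c_0\sqrt\delta\big)^2\Big)\ge1-\varepsilon.$$

*Proof.* We run online gradient ascent (Zinkevich, 2003) on the closed convex set $\mathcal C=\{u\in\mathcal B:\|u\|^2\le\psi\}$. Set

$$V=\frac{2C_0\delta}{\varepsilon},\qquad\gamma=\frac{\delta}{16V}=\frac{\varepsilon}{32C_0},\qquad k_*=1+\Big\lfloor\frac{16\psi}{\gamma\delta}\Big\rfloor,\qquad N_0=\Big\lceil\frac{2304\Lambda^2n}{\varepsilon}\Big\rceil.$$

Start from $u_1=0$. For $k=1,\dots,k_*$, compute $\hat g_k$ from Lemma A.1 with $u=u_k$ and $N_0$ fresh observations. Let $u_{k+1}$ be the projection of $u_k+\gamma\hat g_k$ onto $\mathcal C$. This uses $k_*N_0\le Cn(1+\psi/\delta)$ observations.

Each $P^{u_k}$ satisfies the null, so Lemma A.1 applies conditionally on the past. By Markov's inequality and Chebyshev's inequality for martingale differences, with probability at least $1-\varepsilon$,

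$$\frac1{k_*}\sum_k\|\hat g_k\|^2\le V,\qquad\frac1{k_*}\sum_k\langle\hat g_k,h-u_k\rangle\ge\frac\delta8.$$

Work on this event. For $u\in\mathcal C$,

$$\|u_{k+1}-u\|^2\le\|u_k-u\|^2-2\gamma\langle\hat g_k,u-u_k\rangle+\gamma^2\|\hat g_k\|^2.$$

Summing over $k$ gives

$$\frac1{k_*}\sum_k\langle\hat g_k,u-u_k\rangle\le\frac{\psi}{2\gamma k_*}+\frac{\gamma V}2\le\frac\delta{16}.$$

Let $\bar g$ be the average of the $\hat g_k$, so that $\|\bar g\|^2\le V$. We have shown that $h$ lies in the closed convex set

$$\mathcal D=\{w\in\mathcal B:\langle\bar g,w-u\rangle\ge\delta/16\ \text{ for all }u\in\mathcal C\}.$$

The learner returns the element $g$ of least norm in $\mathcal D$, or $0$ if $\mathcal D$ is empty. Since $h\in\mathcal D$, we have $\langle g,h-g\rangle\ge0$. Hence $\Gamma_S(g)=2\langle g,h\rangle-\|g\|^2\ge\|g\|^2$.

The distance from $g$ to $\mathcal C$ is at least $\delta/(16\sqrt V)=c_0\sqrt\delta$. In particular $\|g\|>\sqrt\psi$, and $\sqrt\psi\,g/\|g\|$ belongs to $\mathcal C$. It follows that $\|g\|\ge\sqrt\psi+c_0\sqrt\delta$. ∎

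### A.5. Merging models

**Lemma A.3.** *Let $P\in\mathcal M$, let $\Pi$ be some $\Pi_S$ or the identity, and put $\beta=1/(16B^2)$. Consider $M$ new observations. Let $g$ be determined before the first of them and $f_t$ before the $t$-th, all bounded by $B$. Define*

$$Z_t=\beta\,\Pi(g-f_t)(X_t)\,(W_t-f_t(X_t)),\qquad K=\prod_{t=1}^M(1+Z_t),\qquad f=\frac1M\sum_{t=1}^Mf_t.$$

*With probability at least $1-\varepsilon$,*

$$\|\Pi(\tau-f)\|^2\le\|\Pi(\tau-g)\|^2+\frac{32B^2\log(K/\varepsilon)}M .$$

*Proof.* Let $a_t=\Pi(g-f_t)$ and $e_t=\|\Pi(\tau-f_t)\|^2-\|\Pi(\tau-g)\|^2$. Then $|a_t|\le4B$ and $|Z_t|\le1/2$. Conditionally on the past,

$$\mathbb EZ_t=\beta\langle a_t,\tau-f_t\rangle=\tfrac\beta2\big(e_t+\|a_t\|^2\big),\qquad 2\,\mathbb EZ_t^2\le\tfrac\beta2\|a_t\|^2.$$

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. So the conditional mean of $(1+Z_t)^{-1}$ is at most $1-\beta e_t/2\le\exp(-\beta e_t/2)$.

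Therefore $K^{-1}\exp(\frac\beta2\sum_te_t)$ has mean at most one. By Markov's inequality, $\sum_te_t\le(2/\beta)\log(K/\varepsilon)$ with probability at least $1-\varepsilon$. Convexity of the squared norm completes the proof. ∎

### A.6. Proofs of Theorem 3.4, Corollary 3.5 and Theorem 3.6

We obtain failure probability $4\varepsilon$, which suffices after rescaling $\varepsilon$. Put $\eta=c_0\sqrt\delta/2$.

**Theorem 3.4.** Step 3 of Algorithm 1 is a form of defensive forecasting (Vovk et al., 2005). Its objective is convex and continuous on a bounded closed convex subset of $L^2(P_X)$, so a minimizer exists. Since $|\tau|\le B$, first-order optimality gives

$$\sum_{j=0}^JK_j\langle\Pi_j(g_j-f_t),\tau-f_t\rangle\le0.$$

Thus $\sum_jK_j$ is a nonnegative supermartingale starting at $J+1$. With probability at least $1-\varepsilon$, all final values $K_j$ are at most $(J+1)/\varepsilon$.

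By (1), the first half of the training set is large enough for Lemma A.2. Also by (1), the size $M$ of the second half satisfies

$$32B^2\log\big((J+1)/\varepsilon^2\big)/M\le3\eta^2\le\delta.$$

Lemma A.3 with $j=0$ proves part 2. For $j$ as in part 1, Lemmas A.2 and A.3 give, with probability at least $1-3\varepsilon$,

$$\Gamma_{S_j}(f)\ge\big(\sqrt{\psi_j}+2\eta\big)^2-3\eta^2\ge\big(\sqrt{\psi_j}+\eta\big)^2.$$

Since $\eta^2=c_0^2\ell/(4n)$, Proposition 3.1(2) applies when $m\ge Cn$. ∎

**Corollary 3.5.** For part 1, apply the theorem at level $\alpha/d$, for which $\ell\ge\log d$. The error bound follows from Proposition 3.1(1) and a union bound.

For part 2, apply the theorem to the $d(n+1)$ tests $\mathbf 1\{L_j>k/n\}$, $k=0,\dots,n$. At a regular pair, any median of $L_j$ is at most $\Psi_{\{j\}}\le1$. If the median is positive, use the largest grid point strictly below it, where the test has power at least $1/2$. Otherwise the claim is trivial.

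For part 3, replace $Y$ by a random sign with conditional mean $Y/8$. This divides the response functions by $8$ and $\Psi_S$ by $64$. The new law is regular with $\lambda$ uniform on $\{\pm1\}$, $b=1/2$ and $p=1/8$. Apply the theorem with $J=1$ and $\psi=0$. ∎

**Theorem 3.6.** Let $g$ be the learner of Lemma A.2, run on the first $M$ observations. It is used only in the analysis. Apply Lemma A.3, conditionally on $P$, to the last $M$ observations. Take $f_t$ to be the posterior mean of $\tau$ given all earlier observations.

Under the joint law of $P$ and the data,

$$\mathbb E[Z_t\mid\text{earlier observations}]=\beta\big\langle\Pi_S(g-f_t),\ \mathbb E[\tau\mid\text{earlier observations}]-f_t\big\rangle=0.$$

So $\mathbb EK=1$, and $K\le1/\varepsilon$ with probability at least $1-\varepsilon$. The rest of the proof of Theorem 3.4 applies with $J+1$ replaced by $1$. ∎

### A.7. Proof of Theorem 4.1

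In both parts the alternatives have $Y\in\{\pm1\}$, $\mathbb E[Y\mid X,A]=(A-\frac12)\tau(X)$, $\Pi_S\tau=\tau$ and $|\tau|\le1/4$. They are therefore regular. Setting $\theta/\sigma=0$ when $\sigma=0$, Proposition 3.1(3) and Markov's inequality give

$$\mathbb P(\widehat L_S>\psi)\le\frac14+\frac{\mathbb E(\theta/\sigma)^2}{\psi+4\ell/m}. \tag{6}$$

**Part 1.** We use a collision construction in the style of Paninski (2008). Let $w=256\psi$ and $k=\lfloor c_1n^2w^2/\ell\rfloor$, for a small absolute constant $c_1$. If $C$ is large, then $k\ge\max\{nw,128\}$.

Take $X=(\xi,Z)$ with independent coordinates. Here $\xi$ is a uniform sign, $\mathbb P(Z=z)=w/k$ for $z\in[k]$, and $Z=0$ otherwise. The alternatives are $\tau=\xi\,\omega(Z)/4$, where $\omega(0)=0$ and the other values of $\omega$ are signs.

*The test.* Let $I_z$ indicate that cell $z$ contains at least two observations. Let $V_z,V_z'$ be the values of $\xi W$ at the first two of them, and put $G=\sum_{z=1}^kI_zV_zV'_z$. The probability of exactly two observations in a cell is at least $(nw/k)^2/11$. Hence $q=\mathbb EI_z$ satisfies $qk\ge\ell/(11c_1)$. Reject when $G\ge qk/32$.

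For any $P\in\mathcal M$, we have $\Pi_{\{1\}}\tau=\xi a(Z)$ with $a(z)=\mathbb E[\xi W\mid Z=z]$. The null implies $\sum_{z\ge1}a(z)^2\le k/256$. Given the cell assignments, the products $V_zV_z'$ are independent, bounded by $4$, and have means $a(z)^2$. With $s=2^{-10}$, (F3) gives

$$\mathbb Ee^{sG}\le\mathbb E\prod_z\big(1+I_z(sa(z)^2+16s^2)\big)\le\exp\big(qk(s/256+16s^2)\big).$$

The null rejection probability is thus at most $\exp(-3\cdot2^{-18}qk)\le\alpha$ for small $c_1$.

Under each alternative, $\mathbb EG=qk/16$. The $I_z$ are nonpositively correlated by (F3), so $\mathrm{Var}\,G\le17qk$. By Chebyshev's inequality, the power is at least $0.9$ for small $c_1$.

*The learner.* Draw the signs uniformly and reveal those of the $N'$ cells visited in training. Then $\mathbb EN'\le Nw$. Given this information and the training data, the other signs remain independent and uniform. For any coefficients $c_z$ determined by the training data, the conditional second moment satisfies

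$$\mathbb E\Big(\sum_z\omega(z)c_z\Big)^2=\Big(\sum_{z\text{ seen}}\omega(z)c_z\Big)^2+\sum_{z\text{ unseen}}c_z^2\le\max\{N',1\}\sum_zc_z^2. \tag{7}$$

Write $\Pi_{\{1\}}f/\sigma=\xi c_Z$. Then $\sum_{z\ge1}c_z^2\le k/w$ and $\theta/\sigma=\frac w{4k}\sum_{z\ge1}\omega(z)c_z$. It follows that

$$\mathbb E(\theta/\sigma)^2\le16\psi(Nw+1)/k.$$

This is at most $\psi/4$ when $N\le k/(128w)$, a bound of order $n^2\psi/\ell$. By (6), the average power over $\omega$ is then at most $1/2$, so some $\omega$ is missed.

**Part 2.** Let $X=(\xi_1,\dots,\xi_J,Z_1,\dots,Z_J)$ consist of independent uniform signs. The functions $e_j=Z_j\prod_i\xi_i$ are orthonormal, and $\Pi_{\{i\}}e_j=e_j$ for all $i,j\le J$. Let $P_j$ have $\tau=re_j$ with $r^2=32\ell/n\le1/16$, and let $P_0$ have $\tau=0$. Then $\mathrm{KL}(P_j\|P_0)\le r^2/4=8\ell/n$.

Test $j$ rejects when the sample mean of $We_j(X)$ exceeds $r/2$. By Hoeffding's inequality, its level is at most $e^{-\ell}$ and its power at $P_j$ is at least $1-e^{-\ell}>0.9$.

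Suppose PermuCATE has power above $1/2$ for variable $j$ at $P_j$, for every $j$. Its level at $P_0$ is at most $\alpha$. Data processing gives $8(N+m)\ell/n\ge\mathrm{kl}(1/2,\alpha)\ge\ell/4$, so $N+m\ge n/32$.

We claim that also $N+m\ge n\log J/(128\ell)$. For $J\le2^{16}$ this follows from the previous bound. Suppose that $J>2^{16}$ and the claim fails. Define the events

$$E_j=\big\{r\langle f,e_j\rangle>2\|\Pi_{\{j\}}f\|\sqrt{\ell/m}\big\}.$$

Since $\|\Pi_{\{j\}}f\|^2\ge\sum_i\langle f,e_i\rangle^2$, at most $r^2m/(4\ell)=8m/n\le\sqrt J$ of them occur together. So $J^{-1}\sum_jP_0^N(E_j)\le J^{-1/2}$.

Data processing, convexity of $\mathrm{kl}$ and the inequality $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give

$$\frac1J\sum_jP_j^N(E_j)\le\frac{8N\ell/n+\log2}{\frac12\log J}\le\frac14.$$

By Proposition 3.1(3), some $j$ has power at most $1/2$, a contradiction. The two lower bounds on $N+m$ prove part 2. ∎

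### A.8. Proof of Theorem 4.2

Choose an integer $q\ge1$ with $2/(q+1)<\gamma$. Then choose $r>q$ so large that $t=r^{-q}/16$ satisfies $2^{1-r}<t/4$. Let $k=\lfloor c_2n^2\rfloor$, where $c_2>0$ is fixed below.

Take $X=(\xi,Z_1,\dots,Z_r)$ with independent coordinates, $\xi$ uniform on $[r]$ and each $Z_i$ uniform on $[k]$. Draw independent uniform signs $\omega_i(z)$, and put $\chi_I=\prod_{i\in I}\omega_i(Z_i)$ for $I\subset[r]$. Define

$$\tau=t\,(1+\chi_{\{\xi\}})\sum_{I\not\ni\xi,\ |I|<q}\chi_I=t\sum_{|I|<q}\chi_I+t\sum_{I\ni\xi,\ |I|=q}\chi_I .$$

Then $|\tau|\le1/8$, and $\tau=0$ when $\chi_{\{\xi\}}=-1$. Under $P_\omega$, let $Y=0$ when $\chi_{\{\xi\}}=-1$. Otherwise let $Y$ be a sign with conditional mean $(A-\frac12)\tau$. The CATE is $\tau$, and

$$\Pi_{\{1\}}\tau=t\sum_{|I|=q}\big(\mathbf 1\{\xi\in I\}-q/r\big)\chi_I,\qquad|\Pi_{\{1\}}\tau|\le1/16. \tag{8}$$

*The test.* For any $P\in\mathcal M$, define

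$$y_i(z)=\mathbb E[\,|Y|\mid\xi=i,Z_i=z],\qquad a_i=\mathbb E\,y_i(Z_i),\qquad d_i=\mathbb E\big[y_i(Z_i)(1-y_i(Z_i))\big].$$

Under the null, $\tau$ depends only on $Z=(Z_1,\dots,Z_r)$. Since $|W|=2|Y|$, we then have $|\tau(Z)|\le2\,\mathbb E[\,|Y|\mid\xi=i,Z]$ for every $i$. Split according to whether all the $y_i(Z_i)$ exceed $1/2$, and use the independence of the $Z_i$:

$$\mathbb E\tau\le2\prod_i\mathbb P\big(y_i(Z_i)>\tfrac12\big)+2\sum_i\mathbb E\big[y_i(Z_i)\mathbf 1\{y_i(Z_i)\le\tfrac12\}\big].$$

On $[0,1]$, we have $\mathbf 1\{y>\frac12\}\le y+2y(1-y)$ and $y\mathbf 1\{y\le\frac12\}\le2y(1-y)$. Hence every null law satisfies

$$\Phi(P):=\mathbb E\tau-2\prod_i(a_i+2d_i)-4\sum_id_i\le0.$$

Under $P_\omega$, every $d_i$ is zero. As $k\to\infty$, $a_i\to1/2$ and $\mathbb E\tau\to t$ in probability over $\omega$. So $\Phi(P_\omega)\ge t/2$ with probability tending to one.

The quantities $\mathbb E\tau$ and $a_i$ are means of the bounded variables $W$ and $r\mathbf 1\{\xi=i\}|Y|$. The quantity $d_i$ is the mean of the two-observation kernel

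$$r^2k\,\mathbf 1\{\xi=\xi'=i,\ Z_i=Z_i'\}\,|Y|(1-|Y'|).$$

This kernel has second moment at most $r^2k$, and its conditional mean given either argument is at most $r$. Its U-statistic therefore has variance $O_r(1/n+k/n^2)$, uniformly over $\mathcal M$.

Take $c_2$ small, depending on $r$, $t$ and $\alpha$, and take $n$ large. By Chebyshev's inequality, the plug-in estimate satisfies $|\widehat\Phi-\Phi(P)|<t/4$ with probability at least $1-\alpha$, uniformly over $\mathcal M$. Rejecting when $\widehat\Phi>t/4$ has level $\alpha$. Its power is at least $1-\alpha>0.9$ whenever $\Phi(P)\ge t/2$.

*The learner.* We may assume $N\ge1$. Reveal all signs at the coordinates of the training observations. The other signs remain independent and uniform.

By (7), the conditional second-moment operator of each $\omega_i$ has norm at most $N/k$ on $L^2$ of the uniform law on $[k]$. The corresponding operator for $\chi_I$ is a tensor product of these, so its norm is at most $(N/k)^{|I|}$. Apply this to each term of (8), paired with the unit vector $\Pi_{\{1\}}f/\sigma$. Minkowski's inequality and $t\binom rq\le1$ give

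$$\mathbb E(\theta/\sigma)^2\le(N/k)^q.$$

For large $n$, we have $N+m\le n^{2-\gamma}\le k^{q/(q+1)}$, and hence $m(N/k)^q\le1$. Inequality (6) does not use regularity. It bounds the average power over $\omega$ by $1/4+1/(4\ell)<0.35$. Since $\Phi(P_\omega)\ge t/2$ with probability tending to one, some such $\omega$ has PermuCATE power at most $1/2$, and this law is missed. ∎
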